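# A Convex Lyapunov Function for Recursive Gradient Algorithms with Subanalytic Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $V$ be a continuous subanalytic function, for example a real analytic one, and let $x^*$ be any point. We prove that near $x^*$ there is a strongly convex function $\Phi$, with Lipschitz gradient and minimum at $x^*$, such that $\nabla\Phi\cdot\nabla V=\nu\,(V-V(x^*))$ with $1\le\nu(x)\le C$. One $\Phi$ serves for finitely many such functions and constraint sets, and generalized gradients are allowed. At a local minimum, however degenerate, $\Phi$ does the work that the squared distance does for a convex criterion. Three consequences are derived. With unbiased observations of locally bounded variance and square summable gains, a stochastic gradient algorithm that has a local minimum as a cluster point converges to it with probability one. Until it leaves a neighborhood of a local minimum, the algorithm obeys the finite-time bound known for convex criteria. Finally, for a nonlinear model that fits finitely many data exactly, the gradient algorithm with small constant gain converges locally, for every order of the data and without an excitation condition.

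## I. INTRODUCTION

Many algorithms for identification, adaptive filtering and learning move an estimate along a noisy gradient of a criterion $V$. Ljung [1] showed that they can be studied through an associated differential equation. His proof obtains a Lyapunov function from a converse stability theorem. He also observed [1, Example 1] that the older convergence conditions amount to assuming a particular Lyapunov function, usually $|x-x^*|^2$. A quantitative form of that assumption is

$$(x-x^*)\cdot\nabla V(x)\ \ge\ V(x)-V(x^*)\ \ge\ 0. \tag{1}$$

Condition (1) gives more than the differential equation does. It allows nonisolated minima, needs only second moments and square summable gains [2], and yields finite-time bounds [3]. It is, however, a convexity assumption. Without it, convergence to a point is obtained in [1, Corollary 2] for isolated stationary points, and deviations are bounded in [1, Theorem 3] under exponential stability. Both properties typically fail when a model has more parameters than the data determine.

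Much later work on this case rests on the Łojasiewicz inequality. For smooth criteria and gains $t^{-\alpha}$, bounded estimates converge to a single stationary point if $\alpha>3/4$ (Tadić [4]), and indeed if $\alpha>2/3$ (Dereich and Kassing [5]), under suitable moment conditions. The restriction $\alpha>2/3$ remains in [5] even at local minima. Rates near a smooth manifold of nondegenerate minima are given in [6]. For nonsmooth criteria, cluster points are known to be stationary [7], and convergence of the noise-free algorithm has been proved for gains of order $1/t$ [8], [9]. Replacements for (1) appear in [10], [11], where the regularity of a potential, or an aiming and growth condition, is a hypothesis.

The purpose of this paper is to prove a converse theorem. At every local minimum of every continuous subanalytic criterion, (1) becomes true when $x-x^*$ is replaced by the Lipschitz gradient of a suitable strongly convex function.

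The geometric background is the theory of Lipschitz vector fields tangent to singular sets, due to Mostowski [12] and Parusiński [13], and Valette's Lipschitz conic structure [14]. We need a field that is also a gradient and that increases $|V-V(x^*)|$ at a definite relative rate. The use of a preparation theorem to bound logarithmic derivatives comes from [13]. The use of Whitney's extension theorem to make a gradient tangent to given sets comes from Kirchheim, Kopecká and Müller [15], who treated affine subspaces.

Section II describes the algorithm and Section III explains the construction informally. Assumptions and theorems follow in Sections IV and V. Their scope is discussed in Section VI, and examples are given in Section VII. The proofs are in the appendices.

## II. THE ALGORITHM

We consider estimates $x(t)\in\mathbb R^n$ generated by

$$x(t)=\big[x(t-1)+\gamma(t)Q(t)\big]_D,\qquad x(0)\in D. \tag{2}$$

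Here $D$ is a closed set, possibly nonconvex and possibly all of $\mathbb R^n$, and $[z]_D$ is any point of $D$ nearest to $z$. The direction $Q(t)$ may be an unbiased observation of a negative gradient. It may also be produced by the dynamics of [1]:

$$Q(t)=Q(x(t-1),\varphi(t)),\qquad \varphi(t)=A(x(t-1))\varphi(t-1)+B(x(t-1))e(t). \tag{3}$$

## III. HEURISTIC ANALYSIS

Let $x^*=0$ and $V(0)=0$. If $V$ is homogeneous of degree $\nu$ for positive weights $w_j$, Euler's relation reads $\nabla\Phi\cdot\nabla V=\nu V$ with $\Phi=\frac12\sum w_jx_j^2$. A general function needs different weights in different regions. For instance,

$$V(x)=\big[x_1x_2(x_2-x_1^2)(x_1-x_2^2)\big]^2 \tag{4}$$

needs weights in the ratio $1:2$ near one axis and $2:1$ near the other.

Call $\nabla\Phi\cdot\nabla\log|h|$ the *rate* of a function $h$. Rates add when functions are multiplied. This suggests giving every relevant function the rate

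$$\kappa\log(1/|h|), \tag{5}$$

up to a small error, where $\kappa$ is a small constant. A subanalytic function is piecewise a monomial times a factor of order one, so (5) can be imposed one variable at a time.

Under (5), comparable lengths have nearly equal rates. In the directions normal to a singular set the field is therefore nearly a uniform dilation, and a dilation is a gradient. Finally, the rates must be cut off to keep the Hessian bounded. This turns (5) into a two-sided inequality, which is all that we need.

## IV. ASSUMPTIONS ON THE ALGORITHM

Subanalytic sets and functions are described in [16]. The continuous subanalytic functions include the real analytic and the continuous semialgebraic ones. They are closed under sums, products, maxima and composition.

A *gradient field* of $V$ is a locally bounded set-valued map $G$ with the following property. Each point has a neighborhood that splits into finitely many subanalytic pieces, such that $(V\circ c)'=g\cdot c'$ for every $C^1$ curve $c$ lying in one piece and every $g\in G(c)$. Examples are the gradient of a $C^1$ function, the Clarke subdifferential of a locally Lipschitz subanalytic function [17], and the output of automatic differentiation applied to a composition of such functions [18].

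Our first set of assumptions refers to a filtration $\mathcal F_t$ to which $x(t)$ and $Q(t)$ are adapted.

- **A.1:** $V:\mathbb R^n\to\mathbb R$ is continuous and subanalytic, with gradient field $G$. The set $D$ is closed and subanalytic.
- **A.2:** $E[Q(t)\mid\mathcal F_{t-1}]\in-G(x(t-1))$.
- **A.3:** $E[|Q(t)|^2\mid\mathcal F_{t-1}]\le\sigma^2(x(t-1))$, where $\sigma$ is locally bounded.
- **A.4:** $\gamma(t)\ge0$ is $\mathcal F_{t-1}$-measurable, and $\sum\gamma(t)^2<\infty$ with probability one (w.p.1).

The second set concerns (3), with $D=\mathbb R^n$ and an open set $D_R$.

- **B.1:** The $e(t)$ are bounded, independent, identically distributed, and independent of the initial values.
- **B.2:** On $D_R$, the matrices $A$ and $B$ are locally Lipschitz, and $A(x)$ has spectral radius less than one. The function $Q(x,\varphi)$ has locally Lipschitz first derivatives for $x\in D_R$.
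- **B.3:** If $\bar\varphi(t,x)$ is the stationary solution of (3) for fixed $x$, then $EQ(x,\bar\varphi(t,x))=-\nabla V(x)$, where $V$ is subanalytic on $D_R$.
- **B.4:** The gains are deterministic, positive and nonincreasing, and $\sum\gamma(t)^2<\infty$.

## V. MAIN THEOREMS

The first theorem is deterministic. It does not assume that $x^*$ is a minimum.

**Theorem 1:** Let $V_1,\dots,V_m$ be continuous subanalytic functions near $x^*$, with gradient fields $G_i$. Let $D_1,\dots,D_{m'}$ be closed subanalytic sets. Then there are a ball $\mathcal B$ centered at $x^*$, a constant $C\ge1$, and a function $\Phi$ on $\mathcal B$ with the following properties.

1) $\Phi(x^*)=0$, $\nabla\Phi(x^*)=0$, $\nabla\Phi$ is $C$-Lipschitz, and for $x,z\in\mathcal B$,

$$\tfrac12|z-x|^2\le\Phi(z)-\Phi(x)-\nabla\Phi(x)\cdot(z-x)\le\tfrac C2|z-x|^2. \tag{6}$$

2) For each $i$ and each $x\in\mathcal B$ there is $\nu\in[1,C]$ such that

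$$\nabla\Phi(x)\cdot g=\nu\,\big(V_i(x)-V_i(x^*)\big)\qquad\text{for all }g\in G_i(x). \tag{7}$$

3) If $x,z\in\mathcal B$ and $x$ is a point of $D_j$ nearest to $z$, then

$$\Phi(x)\le\Phi(z)-\tfrac12|z-x|^2. \tag{8}$$

*Remark:* Relation (7) contains the Bochnak–Łojasiewicz inequality $|V(x)-V(x^*)|\le C|x-x^*||\nabla V(x)|$ [19]. That inequality provides a suitable direction at each point separately. Theorem 1 says that these directions can be chosen to form the Lipschitz gradient of one convex function.

The next theorem concerns convergence to a single point.

**Theorem 2:** Consider (2) under assumptions A. The following holds w.p.1. If some cluster point $x^*$ of $x(\cdot)$ is a local minimum of $V$ on $D$, then

$$x(t)\to x^*\qquad\text{and}\qquad\sum_t\gamma(t)\,|V(x(t-1))-V(x^*)|<\infty. \tag{9}$$

Under assumptions B the same holds w.p.1 on the event that $x(\cdot)$ stays in a compact subset of $D_R$ and $\varphi(\cdot)$ is bounded.

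The point $x^*$ may depend on the realization. Under assumptions A the estimates are not assumed bounded, and the gains need be neither monotone nor deterministic.

The third theorem bounds deviations from a minimum that need not be asymptotically stable.

**Theorem 3:** Assume A.1–A.3, with deterministic $x(0)$ and deterministic gains $\gamma(t)\ge0$. Let $x^*$ be a local minimum of $V$ on $D$. There are $K,\varepsilon_0>0$, depending only on $V,G,D$ and $x^*$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $\bar\sigma$ bound $\sigma$ on the $\varepsilon$-ball about $x^*$, and let $T$ be the first time at which $|x(t)-x^*|\ge\varepsilon$. Then, for every $N$,

$$\varepsilon^2P(T\le N)+E\sum_{t=1}^{\min(T,N)}\gamma(t)\big[V(x(t-1))-V(x^*)\big]\le K\Big(|x(0)-x^*|^2+\bar\sigma^2\sum_{t=1}^N\gamma(t)^2\Big). \tag{10}$$

For example, take $|x(0)-x^*|\le\delta$ and $\gamma(t)=\delta/\sqrt N$. The exit probability is then $O(\delta^2/\varepsilon^2)$, uniformly in $N$. The time average of $V-V(x^*)$, restricted to the event of no exit, has mean $O(\delta/\sqrt N)$. This is the classical order for convex criteria, and the exponent does not depend on $V$.

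The last theorem uses the fact that one $\Phi$ serves several functions. Let $h_1,\dots,h_m$ be the residuals of a model on $m$ data. For an arbitrary sequence of indices $i(t)$, consider

$$x(t)=x(t-1)-\gamma\,h_{i(t)}(x(t-1))\,\psi(t),\qquad\psi(t)\in G_{i(t)}(x(t-1)). \tag{11}$$

**Theorem 4:**

a) Let the $h_i$ be continuous and subanalytic, with gradient fields $G_i$, and let $h_i(x^*)=0$ for all $i$. There are $\delta,\gamma_0,K>0$ such that, whenever $|x(0)-x^*|\le\delta$ and $0<\gamma\le\gamma_0$, every sequence (11) converges and

$$\sum_{t\ge1}h_{i(t)}(x(t-1))^2\le K|x(0)-x^*|^2/\gamma. \tag{12}$$

The limit is a zero of every $h_i$ that is used infinitely often.

b) Let $D_1,\dots,D_m$ be closed subanalytic sets containing $x^*$. There is $\delta>0$ such that every sequence $x(t)=[x(t-1)]_{D_{i(t)}}$ with $|x(0)-x^*|\le\delta$ converges. The limit lies in every $D_i$ that is used infinitely often.

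For linear residuals, (12) is the familiar property of the LMS algorithm that holds without persistent excitation. Part b) may be compared with [20], where local convergence for two subanalytic sets is proved under a Hölder regularity condition.

## VI. THE SCOPE OF THE THEOREMS

**Regularity of $\Phi$.** In Theorem 1, $\Phi$ cannot always be taken $C^2$. For the polynomial (4), relation (7) forces $\nabla\Phi$ to be tangent to the four curves on which $V=0$. Thus

$$\partial_2\Phi(s,0)=0,\qquad\partial_2\Phi(s,s^2)=2s\,\partial_1\Phi(s,s^2).$$

If $\Phi$ were $C^2$, this would give $\partial_{22}\Phi(0)=2\partial_{11}\Phi(0)$. By symmetry also $\partial_{11}\Phi(0)=2\partial_{22}\Phi(0)$, which contradicts (6).

**Regularity of $V$.** Infinite differentiability cannot replace subanalyticity. The function $e^{-1/x^2}\sin^2(1/x)$ has a minimum at $0$, and has stationary points with positive value arbitrarily near it. Hence (7) fails.

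**The gains.** Square summability cannot be relaxed in Theorem 2. If $V\equiv0$ on $\mathbb R$, the gains are deterministic and the $Q(t)$ are independent random signs, then $x(t)$ converges only if $\sum\gamma(t)^2<\infty$.

**What is not claimed.** The results are local, and we do not estimate the constants or the size of $\mathcal B$. Theorem 2 does not assert that a local minimum is approached, and, unlike [4], [5], it says nothing about saddle points. Locating the cluster points remains the task of the differential equation method [1], [7]. Once one of them is known to be a local minimum, Theorem 2 completes the analysis.

## VII. EXAMPLES

*Example 1—Overparametrized Prediction Error Methods.* Fit an ARMA model, by the gradient version of the recursive prediction error method [21], to an ARMA process with bounded i.i.d. innovations. The states of the process, the predictor and its sensitivity filters obey (3). The matrices $A$ and $B$ are polynomial in $x$, and $Q$ is quadratic in $\varphi$. The criterion $V$, half the prediction error variance, is a rational function on the region of stable predictors.

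If both model orders are too large, pole–zero cancellations produce a continuum of minima. Theorem 2 applies for all gains satisfying B.4, including $t^{-\alpha}$ with $1/2<\alpha\le2/3$. On its boundedness event, estimates that cluster at this continuum converge to one model.

*Example 2—Neural Networks.* Consider a network with scalar output, analytic or piecewise linear activations, squared loss and a finite training set. Draw one sample at random in each step and use backpropagation. Then A.1–A.3 hold, so Theorem 3 applies at every local minimum, and so does Theorem 2 under A.4.

Suppose that $x^*$ fits the data exactly. By Theorem 4, training with a small constant gain, started near $x^*$, converges to an exact fit. This holds for every order of the data in which each sample recurs. No rank condition on the Jacobian and no quadratic growth are required.

## VIII. CONCLUSIONS

The classical proofs for gradient algorithms use three properties of the squared distance: it is strongly convex, its gradient is Lipschitz, and it decreases along the flow at least at the rate $V-V(x^*)$. We have shown that a function with these properties exists at every local minimum of a continuous subanalytic criterion. The resulting local theory needs neither convexity nor isolated or nondegenerate minima. Effective bounds on $C$ for particular model classes remain to be found.

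## APPENDIX I
## PROOF OF THEOREM 1

### Outline

Lemmas 1 and 2 show that a truncated form of (5) can be passed from a point to other points. Lemma 3 divides a ball into manifolds suited to this transfer. We then build $\Phi$ by adding two terms for each manifold. The first makes the gradient tangent to it. The second sets the rate of dilation around it.

### Results Used

Restrict the data to a small closed ball $F$ about $x^*$, and assume $V_i(x^*)=0$. In this appendix "subanalytic" means globally subanalytic, and we use the elementary properties of this class [16]. We also use two theorems.

**(P) Preparation** [13], [22]. Let $\mathcal H$ be a finite family of subanalytic functions on a subanalytic set $W\subset\mathbb R^a\times\mathbb R$. Then $W$ is a finite disjoint union of graphs $\{p\in E,\ y=\theta(p)\}$ and bands $\{p\in E,\ \alpha(p)<y<\beta(p)\}$, where $\alpha,\beta$ may be infinite. Each band has a center $\theta(p)$, whose graph it does not meet. On the band each $h\in\mathcal H$ has the form

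$$h=m_0\,U(m_1,\dots,m_s),\qquad m_j=a_j(p)\,|y-\theta(p)|^{\mu_j}.$$

All data are subanalytic and the $\mu_j$ are rational. The map $(m_1,\dots,m_s)$ is bounded, and $U$ is analytic and positive near the closure of its range. Either $\theta\equiv0$, or $y/\theta$ lies between two positive constants on the band.

**(W) Whitney extension** [23, Ch. VI]. Let $\eta$ be a vector field on a closed set $S\subset\mathbb R^n$. Suppose that, for $x,x'\in S$,

$$|\eta(x)|\le L,\qquad|\eta(x)-\eta(x')|\le L|x-x'|,\qquad|\eta(x)\cdot(x'-x)|\le L|x-x'|^2.$$

Then there is a function $\Theta$ on $\mathbb R^n$ with $\nabla\Theta=\eta$ on $S$, whose gradient is $C_nL$-Lipschitz.

### Rates

Fix parameters $0\le\kappa\le\epsilon\le1$. All constants below, including those in $O(\cdot)$, are independent of $\kappa$, $\epsilon$ and the points considered. Put

$$[L]=\max(-1,\min(\kappa L,1)),\qquad\ell_C(L)=\min\big([L]/C,\ C[L]\big).$$

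We write $r\sim L$ if, for some such constant $C\ge1$,

$$\ell_C(L)-C\epsilon\le r\le-\ell_C(-L)+C\epsilon. \tag{I.1}$$

Thus $r$ is within $O(\epsilon)$ of a number comparable to $[L]$. The constant in a conclusion may depend on the constants in the hypotheses. Directly from the definition, $r\sim L$ implies

$$r=O(1),\quad r=O(\kappa|L|+\epsilon),\quad r+O(\epsilon)\sim L+O(1),\quad\mu r\sim\mu L\ \ (\mu\in\mathbb R\text{ fixed}). \tag{I.2}$$

**Lemma 1:** Suppose that finitely many pairs $(r_j,L_j)$ satisfy $r_i-r_j\sim L_i-L_j$ for all $i,j$, with constant $C$. For any $L$, the number

$$r=\max_j\{r_j+\ell_{2C}(L-L_j)\} \tag{I.3}$$

satisfies $r-r_i\sim L-L_i$ for all $i$.

*Proof:* We have $\ell_{2C}(s)+\ell_{2C}(t)\le\ell_C(s+t)$. Up to symmetry there are three cases.

- If $s,t$ have the same sign, use $|[s+t]|\le|[s]|+|[t]|\le2|[s+t]|$.
- If $s\ge-t\ge0$, use $[s]\le[s+t]+|[t]|$.
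- If $0\le s\le-t$, use $[s]\le|[t]|$ and $|[s+t]|\le|[t]|$.

Consequently

$$\ell_{2C}(L-L_j)+\ell_{2C}(L_i-L)\le\ell_C(L_i-L_j)\le r_i-r_j+C\epsilon.$$

This gives the upper bound in (I.1) for $r-r_i$. The lower bound follows from (I.3). ∎

A *curve* is the germ at $0\in\mathbb R$ of a $C^1$ map $c$. It is *good* for a finite family $\mathcal H$ if, for each $h\in\mathcal H$, the function $h\circ c$ is $C^1$ and either vanishes identically, or is nonzero at $0$ with

$$R(h):=\frac{(h\circ c)'(0)}{h(c(0))}\ \sim\ \log\frac1{|h(c(0))|}.$$

If $\mathcal H$ contains the indicator of a set, a good curve through a point of that set stays in it. Since $s\log|s|$ is bounded on bounded sets, (I.2) also gives

$$(h\circ c)'(0)=O(\epsilon)\qquad\text{for every bounded }h\in\mathcal H. \tag{I.4}$$

**Lemma 2:** Let $\mathcal H$ be a finite family of subanalytic functions on a subanalytic set $W\subset\mathbb R^a\times\mathbb R^{a'}$. There is a finite family $\mathcal H'$ of subanalytic functions on $\mathbb R^a$ with the following properties.

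a) Let $(p,y)\in W$. Every curve through $p$ that is good for $\mathcal H'$ is the projection of a curve in $W$, through $(p,y)$, that is good for $\mathcal H$.

b) Given a positive $\rho\in\mathcal H$, we can choose $\mathcal H'$ to contain positive functions $b_j$, called *scales*, such that the following holds. If a number $r$ satisfies

$$r-R(b_j)\sim\log\frac{b_j(p)}{\rho(p,y)}\qquad\text{for all }j,$$

then the lifted curve can be chosen with $R(\rho)=r+O(\epsilon)$.

*Proof:* a) By induction it suffices to treat $a'=1$. Apply (P). Put in $\mathcal H'$ the indicators of the bases $E$, the functions $\theta$ and $a_j$, and the finite functions $\alpha,\beta$, all extended by zero. For each graph, add the functions $h(p,\theta(p))$. On a graph the lift is then forced, and it is good.

On a band, write $d=|y-\theta|$. A monomial $m_j$ with $\mu_j=0$ belongs to $\mathcal H'$. A monomial with $a_j(p)=0$ vanishes along any lift. Every other monomial satisfies

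$$|m_j|=(d/b_j)^{\mu_j},\qquad b_j=|a_j|^{-1/\mu_j}.$$

Set $b_j=1$ wherever this does not define it, and count the constant $1$ among the $b_j$. Add all quotients $b_i/b_j$ to $\mathcal H'$.

Lemma 1, with $L_j=\log(1/b_j)$ and $L=\log(1/d)$, gives a number $r$ with $r-R(b_j)\sim\log(b_j/d)$ for all $j$. Lift the curve by

$$y(s)=\theta(c(s))+(y-\theta(p))e^{rs}.$$

The lift stays in the band for small $s$. By (I.2) it is good for all the monomials. By (I.4), each factor $U(m_1,\dots,m_s)$ has rate $O(\epsilon)$, and its logarithm is bounded. Hence the lift is good for $\mathcal H$.

b) Replace $W$ by $\{(p,\rho(p,y),y)\}$ and apply a) to the variables $y$. This reduces the problem to $W=\mathbb R^a\times(0,\infty)$, with $\rho$ as the last coordinate. Apply (P). Take as scales the $b_j$ of the bands with center zero, and the functions $\theta$ of the graphs and the other bands, extended by $1$.

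On a band with center zero, the construction in a) works with the given $r$. On any other cell, $\log(\rho/\theta)$ is bounded. There we use a), with $\rho/\theta$ added to $\mathcal H$. By (I.2), both $R(\rho)$ and $r$ equal $R(\theta)+O(\epsilon)$. ∎

### A Partition of the Ball

For manifolds $M_1,M_2,\dots$ we write

$$F_k=M_1\cup\dots\cup M_k,\qquad\rho_k=\operatorname{dist}(\cdot,F_k).$$

The orthogonal projection on the tangent space of $M_k$ at $x$ is $P_k(x)$, and $P_k^\perp=I-P_k$. Gradients of functions on $M_k$ are taken along $M_k$. We let $\rho_0$ be a positive constant, fixed below.

**Lemma 3:** The ball $F$ has a partition into $C^3$ manifolds $M_1=\{x^*\},M_2,\dots,M_N$, with each $F_k$ closed. There are finite families $\mathcal S_k\subset\mathcal H_k$ of $C^2$ subanalytic functions on $M_k$, those in $\mathcal S_k$ being positive, such that:

i) $\mathcal H_k$ contains the $V_i$, the indicators of the $D_j$ and of the pieces belonging to the $G_i$, and the entries of $P_k$. For $b,b'\in\mathcal S_k$, it contains $b/b'$ and the components of $\nabla\log b$.

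ii) For each $l>k$, $\mathcal H_k$ contains the family, and $\mathcal S_k$ the scales, that Lemma 2 gives for

$$W_l=\{(p,y):p+y\in M_l,\ y\ne0\}$$

and the functions $\rho=|y|$, $y_j/\rho$, $h(p+y)$ and $h(p+y)/\rho$, with $h\in\mathcal H_l$.

iii) $|\nabla h|\le C|h|/\rho_{k-1}$ on $M_k$, for $h\in\mathcal H_k$.

iv) For some $\delta>0$, any $x,x'\in M_k$ with $|x-x'|\le\delta\rho_{k-1}(x)$ are joined in $M_k$ by a $C^1$ arc of length at most $C|x-x'|$.

*Proof:* We remove the manifolds from $F$ in reverse order and number them afterwards. Let $F'$ be the compact set that remains, and let $d$ be its dimension. If $d=0$, remove its points one at a time, $x^*$ last. Then iii) and iv) are trivial.

Let $d>0$. Up to a set of smaller dimension, $F'$ is a finite disjoint union of graphs of maps with bounded derivative, over open subsets of $d$-planes [24]. Take one such graph $\Gamma$, over $\Omega\subset\mathbb R^d$. Through ii) and i), the manifolds already removed determine a finite family of functions on $\Gamma$, defined outside a set of smaller dimension. Regard them as functions of $u\in\Omega$.

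Apply (P) with each $u_j$ in turn as the last variable. On every band,

$$|\partial h/\partial u_j|\le C|h|/|u_j-\theta|.$$

Choose a closed subanalytic set $Z\subset\mathbb R^d$ of dimension less than $d$ that contains:

- $\partial\Omega$, the graphs of the centers, and the cells of dimension less than $d$;
- the points where $\Gamma$ or one of the functions is not $C^3$;
- the projections of $x^*$ and of $\Gamma\cap\overline{F'\setminus\Gamma}$.

Then $|\nabla h|\le C|h|/\operatorname{dist}(u,Z)$ on $\Omega\setminus Z$. The next manifold $M$ is the part of $\Gamma$ over $\Omega\setminus Z$. It is open in $F'$.

Let $x\in M$ lie over $u$. The arc over a shortest segment from $u$ to $Z$ ends in $F'\setminus M$. Hence

$$\operatorname{dist}(x,F'\setminus M)\le C\operatorname{dist}(u,Z).$$

This proves iii), and iv) follows by lifting segments. After all the graphs have been treated, the dimension of the remaining set has dropped. ∎

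The partition and the families do not depend on $\kappa$ or $\epsilon$. By iii), each $h\in\mathcal H_k$ vanishes either everywhere or nowhere on a component of $M_k$. Goodness of a curve in $M_k$ thus depends only on its velocity, and we speak of good tangent vectors. We decrease $\delta$ so that $\rho_{k-1}$ changes by at most a factor of two along the arcs in iv).

We need three consequences. First, iii) for the entries of $P_k$, together with iv), gives

$$|P_k^\perp(x)(x'-x)|\le C|x'-x|^2/\rho_{k-1}(x),\qquad x\in M_k,\ x'\in F_k. \tag{I.5}$$

When $|x'-x|>\delta\rho_{k-1}(x)$, this bound is trivial.

Second, we have the Verdier-type estimate

$$\|P_k^\perp(x)P_l(p)\|\le C|x-p|/\rho_{l-1}(p),\qquad p\in M_l,\ x\in M_k,\ l<k. \tag{I.6}$$

To see this, let $u$ be a unit tangent vector at $p$. By iii), the vector $\rho_{l-1}(p)u$ is good for $\mathcal H_l$ with the parameters $\kappa=0$, $\epsilon=1$. Lemma 2a) lifts it to $W_k$ at $(p,x-p)$, with $y'=O(|y|)$. Hence $\rho_{l-1}(p)u+O(|x-p|)$ is tangent to $M_k$ at $x$, which is (I.6).

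Third, define the tubes

$$U_k=\{x\in\mathbb R^n:\rho_k(x)<\delta\rho_{k-1}(x)\}.$$

If $\delta$ is small, (I.5) shows that each $x\in U_k$ has a unique nearest point $\pi_kx$ in $F_k$. This point lies in $M_k$, and $\rho_k(x)<\rho_{k-1}(\pi_kx)/2$. The curvature of $M_k$ is $O(1/\rho_{k-1})$. The usual formulas for a tubular neighborhood therefore show that $\rho_k^2$ is $C^2$ on $U_k$, with

$$\nabla(\tfrac12\rho_k^2)=x-\pi_kx,\qquad\nabla^2(\tfrac12\rho_k^2)=P_k^\perp(\pi_kx)+O(\rho_k/\rho_{k-1}). \tag{I.7}$$

Fix $\delta$, and then choose $\rho_0$ so large that $F\subset U_1$.

### Construction of $\Phi$

From now on $\kappa>0$ is small and $\epsilon=\kappa\log(1/\kappa)$. We construct functions $\Phi_k$ with Lipschitz gradient on $\mathbb R^n$. We also construct functions $\lambda_k$ that are smooth outside $F_k$ and vanish outside $U_k\setminus M_k$. Put $\Lambda_k=\lambda_1+\dots+\lambda_k$ and $\Phi_0=\Lambda_0=0$. The following properties are proved by induction.

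- **H.1:** $\lambda_k\sim\log(\rho_{k-1}/\rho_k)$ on $U_k\setminus M_k$, and $\nabla\lambda_k=O(\epsilon/\rho_k)$ outside $F_k$.
- **H.2:** $\nabla^2\Phi_k(x)=\sum_{l\le k}\lambda_l(x)P_l^\perp(\pi_lx)+O(\epsilon)$ almost everywhere. In particular, $\nabla^2\Phi_k=O(1)$.
- **H.3:** $\nabla\Phi_k=\nabla\Phi_{k-1}+O(\epsilon\rho_{k-1})$ outside $U_k$. In particular, the two gradients agree on $F_{k-1}$.
- **H.4:** On $M_k$, the vector $\nabla\Phi_k$ is tangent to $M_k$ and good for $\mathcal H_k$.
- **H.5:** Let $x\in U_k\setminus M_k$, $p=\pi_kx$ and $y=x-p$. Then
$$\nabla\Phi_k(x)=\nabla\Phi_k(p)+\Lambda_k(x)y+O(\epsilon|y|),$$
$$\Lambda_k(x)-\nabla\Phi_k(p)\cdot\nabla\log b(p)\sim\log(b(p)/|y|)\qquad(b\in\mathcal S_k).$$

Assume these for all indices below $k$. Write $w=\rho_{k-1}$ and $P=P_k$. On $M_k$ define

$$\xi=P\nabla\Phi_{k-1},\qquad\eta=P^\perp\nabla\Phi_{k-1},\qquad r_b=\xi\cdot\nabla\log b.$$

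*Step 1—The gradient is almost tangent.* We claim that, on $M_k$, the vector $\xi$ is good for $\mathcal H_k$, and

$$\eta=O(\epsilon w),\qquad r_b-\Lambda_{k-1}\sim\log(w/b)\quad(b\in\mathcal S_k). \tag{I.8}$$

For $k=1$, all rates are zero and all logarithms are constants, so the claim holds.

Let $k>1$ and $x\in M_k$. Let $i<k$ be the largest index with $x\in U_i$, and put $p=\pi_ix$, $y=x-p$. For $i<l<k$ we have $\delta\rho_{l-1}(x)\le\rho_l(x)\le\rho_{l-1}(x)$ and $\lambda_l(x)=0$. Thus $w(x)$ is comparable to $|y|$, and $\Lambda_{k-1}(x)=\Lambda_i(x)$. By H.3 and H.5,

$$\nabla\Phi_{k-1}(x)=\nabla\Phi_i(p)+\Lambda_i(x)y+O(\epsilon|y|).$$

By H.4, H.5 and ii), Lemma 2b) applies to the vector $\nabla\Phi_i(p)$, with $r=\Lambda_i(x)$. It gives a good curve in $W_k$ through $(p,y)$, with $R(\rho)=\Lambda_i(x)+O(\epsilon)$. Applying (I.4) to $y/\rho$, we get $y'=\Lambda_i(x)y+O(\epsilon|y|)$.

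The velocity $\zeta$ of $p+y$ is therefore a good tangent vector to $M_k$ at $x$, and

$$\zeta=\nabla\Phi_{k-1}(x)+O(\epsilon w).$$

Hence $\eta$ and $\xi-\zeta$ are $O(\epsilon w)$. By iii), the rates along $\xi$ and $\zeta$ differ by $O(\epsilon)$, so $\xi$ is good. Goodness of the lift for $b(p+y)/\rho$ gives the second part of (I.8).

*Step 2—The Hessian is almost scalar in normal directions.* Let $x\in M_k$. We claim that, for almost every $x'$ with $|x'-x|<w(x)/2$,

$$\nabla^2\Phi_{k-1}(x')P^\perp(x)=\Lambda_{k-1}(x)P^\perp(x)+O(\epsilon). \tag{I.9}$$

For $l<k$ we have $w\le\rho_l$, so H.1 gives $\lambda_l(x')=\lambda_l(x)+O(\epsilon)$. Suppose that $x'\in U_l$, and put $s=\rho_l(x')/\rho_{l-1}(x')$. Then $|x-\pi_lx'|\le2\rho_l(x')$, and (I.6) gives $P_l(\pi_lx')P^\perp(x)=O(s)$. By H.1 and (I.2),

$$s\,|\lambda_l(x')|=O\big(\kappa s\log(1/s)+\epsilon\big)=O(\epsilon).$$

Inserting these estimates in H.2 proves (I.9).

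*Step 3—Removal of the normal component.* Let $\partial_u$ denote differentiation along an arc in $M_k$ with unit velocity $u$. Almost everywhere on the arc,

$$\partial_u\eta=P^\perp\partial_u\nabla\Phi_{k-1}-(\partial_uP)\eta-(\partial_uP)\xi.$$

Each of the three terms is $O(\epsilon)$.

For the first, transpose (I.9). It shows that the map

$$x'\mapsto P^\perp(x)\big(\nabla\Phi_{k-1}(x')-\Lambda_{k-1}(x)x'\big)$$

is $O(\epsilon)$-Lipschitz near $x$, and $P^\perp(x)u=0$. For the second, use $\partial_uP=O(1/w)$ and (I.8). For the third, the symmetry of the second fundamental form gives

$$(\partial_uP)\xi=(\partial_\xi P)u.$$

The entries of $P$ are bounded members of $\mathcal H_k$, and $\xi$ is good. Thus $\partial_\xi P=O(\epsilon)$ by (I.4).

Set $\eta=0$ on $F_{k-1}$. Then $\eta$ is $O(\epsilon)$-Lipschitz on $F_k$. For the pairs covered by iv), this follows by integration along the arc. For all other pairs it follows from $\eta=O(\epsilon w)$. By (I.5) and (I.8), also

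$$|\eta(x)\cdot(x'-x)|=O(\epsilon|x'-x|^2),\qquad x,x'\in F_k.$$

Now (W) gives a function $\Theta$ with $\nabla\Theta=\eta$ on $F_k$ and with $O(\epsilon)$-Lipschitz gradient. For $k=1$ take $\Theta=0$.

*Step 4—The rate of dilation in the tube.* For $p\in M_k$, consider the pairs

$$\big(\Lambda_{k-1}(p),\ \log(1/w(p))\big)\qquad\text{and}\qquad\big(r_b(p),\ \log(1/b(p))\big),\quad b\in\mathcal S_k.$$

By Step 1 and i), they satisfy the hypothesis of Lemma 1, with one constant for all $p$. For $x\in U_k\setminus M_k$, define $r(x)$ by (I.3), with $p=\pi_kx$ and $L=\log(1/\rho_k(x))$. Then

$$r(x)-\Lambda_{k-1}(p)\sim\log\frac{w(p)}{\rho_k(x)},\qquad r(x)-r_b(p)\sim\log\frac{b(p)}{\rho_k(x)}. \tag{I.10}$$

On $\mathbb R^n\setminus F_k$, put $\tilde\lambda(x)=r(x)-\Lambda_{k-1}(\pi_kx)$ where $\rho_k<\kappa w$, and $\tilde\lambda=0$ elsewhere. By (I.10) and the choice of $\epsilon$, we have $\tilde\lambda=r-\Lambda_{k-1}\circ\pi_k+O(\epsilon)$ throughout $U_k\setminus M_k$.

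We claim that $\tilde\lambda$ varies by $O(\epsilon)$ on each ball with center $x\notin F_k$ and radius $\rho_k(x)/2$. On such a ball, $\rho_k/w$ varies by at most a factor of nine. If this ratio is at least $\kappa$ somewhere in the ball, (I.10) gives $\tilde\lambda=O(\epsilon)$ on the whole ball.

Otherwise the ball lies in $U_k$, and its image under $\pi_k$ has diameter $O(\kappa w)$. By iii) and iv), the logarithms in (I.3) vary by $O(1)$, so the terms $\ell_{2C}$ vary by $O(\kappa)$. By H.1, $\Lambda_{k-1}\circ\pi_k$ varies by $O(\epsilon)$. It remains to prove $\partial_ur_b=O(1/w)$, since $r_b\circ\pi_k$ then varies by $O(\kappa)$.

Let $v=\nabla\log b$, so that $v=O(1/w)$ and $r_b=\nabla\Phi_{k-1}\cdot v$. Then

$$\partial_ur_b=(\partial_u\nabla\Phi_{k-1})\cdot v+\eta\cdot\partial_uv+\xi\cdot\partial_uv.$$

The first term is $O(1/w)$ by H.2. The components of $v$ belong to $\mathcal H_k$, so the second term is $O(1/w)$ by iii) and (I.8). By the symmetry of the Hessian of $\log b$ on $M_k$, the third term equals $u\cdot\partial_\xi v$. This is $O(|v|)$, because all rates along the good vector $\xi$ are bounded. The claim is proved.

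Take a Whitney partition of unity $\{\chi_j\}$ on $\mathbb R^n\setminus F_k$ [23], with $\chi_j$ supported within distance $\rho_k(x_j)/2$ of a point $x_j$. Define $\lambda_k=\sum_j\tilde\lambda(x_j)\chi_j$, and set $\lambda_k=0$ on $F_k$. The claim gives

$$\lambda_k-\tilde\lambda=O(\epsilon),\qquad\nabla\lambda_k=O(\epsilon/\rho_k),\qquad\nabla^2\lambda_k=O(\epsilon/\rho_k^2). \tag{I.11}$$

Moreover, $\lambda_k=0$ where $\rho_k>9\kappa w$. For $9\kappa<\delta$, this and (I.10) prove H.1.

*Step 5—Completion of the induction.* Define

$$\Phi_k=\Phi_{k-1}-\Theta+\tfrac12\lambda_k\rho_k^2.$$

The last term is $C^2$ outside $F_k$. By (I.7) and (I.11), its gradient and Hessian there are

$$\lambda_k(x)(x-\pi_kx)+O(\epsilon\rho_k)\qquad\text{and}\qquad\lambda_k(x)P^\perp(\pi_kx)+O(\epsilon).$$

Since $\lambda_k$ is bounded, this term has a Lipschitz gradient on $\mathbb R^n$. The gradient vanishes on $F_k$, and the Hessian vanishes almost everywhere on $F_k$. This proves H.2.

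Since $\nabla\Theta$ vanishes on $F_{k-1}$, we have $\nabla\Theta=O(\epsilon w)$, which gives H.3. On $M_k$ we have $\nabla\Phi_k=\xi$, which gives H.4.

For $x=p+y$ as in H.5, the vector $y$ is normal at $p$ and $|y|<w(p)/2$. Integrate (I.9) in the direction $y$. This is valid on almost every parallel segment, and hence on every one by continuity. We obtain

$$\nabla\Phi_k(x)=\xi(p)+\big(\Lambda_{k-1}(p)+\lambda_k(x)\big)y+O(\epsilon|y|).$$

The coefficient of $y$ differs by $O(\epsilon)$ from both $\Lambda_k(x)$ and $r(x)$. With (I.10), this proves H.5.

*Step 6—Choice of $\kappa$.* Let $\mathcal B\subset F$ be a ball about $x^*$ on which $|V_i|\le e^{-1/\kappa}$ for all $i$, and $\rho_1\le\rho_0e^{-1/\kappa}$. By H.1, every $\lambda_l$ is at least $-C\epsilon$, and $\lambda_1\ge1/C-C\epsilon$ on $\mathcal B\setminus\{x^*\}$. Since $P_1^\perp=I$, H.2 gives, with a larger $C$,

$$(1/C-C\epsilon)I\le\nabla^2\Phi_N\le CI\qquad\text{almost everywhere on }\mathcal B.$$

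By H.3 and H.4, $\nabla\Phi_N(x^*)=0$. Also, at each $x\in M_k\cap\mathcal B$, the vector $\nabla\Phi_N(x)$ is the velocity of a curve $c$ that is good for $\mathcal H_k$. This curve stays in the piece of $G_i$ that contains $x$. Hence, for $g\in G_i(x)$,

$$g\cdot\nabla\Phi_N(x)=(V_i\circ c)'(0)=\nu V_i(x),\qquad1/C-C\epsilon\le\nu\le C.$$

If $V_i(x)=0$, both sides vanish.

The constant $C$ does not depend on $\kappa$. Fix $\kappa$ so small that $C\epsilon\le1/(2C)$, and put $\Phi=2C(\Phi_N-\Phi_N(x^*))$. Then 1) and 2) hold, with a new constant.

If $x$ is a point of $D_j$ nearest to $z$, the curve $c$ stays in $D_j$, so $|z-c(s)|$ is minimal at $s=0$. Thus $\nabla\Phi(x)\cdot(z-x)=0$, and (8) follows from (6). ∎

## APPENDIX II
## PROOFS OF THEOREMS 2 AND 3

*Step 1—A one-step inequality.* Let $p$ be a local minimum of $V$ on $D$. Apply Theorem 1 at $p$. Take the radius $R$ of $\mathcal B$ so small that $V\ge V(p)$ on $\mathcal B\cap D$.

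For $0<a\le R^2/64$, choose a smooth, concave, nondecreasing function $\chi$, with $\chi(s)=s$ for $s\le a$ and $\chi$ constant for $s\ge2a$. On $\mathcal B$ put $\Psi=\chi(\Phi)$ and $\beta=\chi'(\Phi)$. Outside $\mathcal B$ put $\Psi=\chi(2a)$ and $\beta=0$. Then $\nabla\Psi=\beta\nabla\Phi$ is Lipschitz, and $\beta(x)>0$ only if $|x-p|<R/4$. We claim that, for $x\in D$ and any $u$,

$$\Psi([x+u]_D)\le\Psi(x)+\nabla\Psi(x)\cdot u+2C\beta(x)|u|^2. \tag{II.1}$$

If $\beta(x)=0$, then $\Psi$ is maximal at $x$ and the claim holds. Let $\beta(x)>0$. If $|u|\le R/4$, then $x+u$ and $[x+u]_D$ lie in $\mathcal B$, and we use (8), (6) and concavity. If $|u|>R/4$, concavity gives $\chi(2a)\le\Psi(x)+2a\beta(x)$, while

$$\nabla\Phi(x)\cdot u+2C|u|^2\ge C|u|^2\ge2a.$$

This proves (II.1).

*Step 2—Assumptions A.* Write $x=x(t-1)$. By (II.1) and (7),

$$E[\Psi(x(t))\mid\mathcal F_{t-1}]\le\Psi(x)-\gamma(t)\beta(x)[V(x)-V(p)]+2C\gamma(t)^2\beta(x)\sigma^2(x). \tag{II.2}$$

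The function $\beta\sigma^2$ is bounded. The almost supermartingale theorem [2] shows that, w.p.1,

$$\Psi(x(t))\text{ converges},\qquad\sum_t\gamma(t)\beta(x(t-1))[V(x(t-1))-V(p)]<\infty. \tag{II.3}$$

*Step 3—Assumptions B.* We use the standard Poisson equation decomposition [25]. Define

$$\omega(x,\varphi)=\sum_{k\ge1}E\Big[Q\big(x,\bar\varphi(k,x)+A(x)^k(\varphi-\bar\varphi(0,x))\big)-Q\big(x,\bar\varphi(k,x)\big)\Big].$$

On a compact subset of $D_R$, the matrices $A(x)^k$ and their Lipschitz constants decay geometrically, and $\bar\varphi$ is bounded and Lipschitz in $x$. Write each difference as an integral of $\partial Q/\partial\varphi$. Then B.2 shows that $\omega$ is bounded and Lipschitz in $x$, uniformly for bounded $\varphi$. By construction, with $x=x(t-1)$,

$$Q(t)=-\nabla V(x)+m(t)+\omega(x,\varphi(t-1))-\omega(x,\varphi(t)),$$

where $m(t)$ has conditional mean zero.

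Stop the process when $(x,\varphi)$ leaves a given compact set. The series $\sum\gamma(t)\nabla\Psi(x(t-1))\cdot m(t)$ is then a martingale bounded in $L^2$. The corresponding series for the $\omega$ terms converges by partial summation, since $|x(t)-x(t-1)|=O(\gamma(t))$ and B.4 holds. Thus (II.1) and (7) give

$$\Psi(x(t))-\Psi(x)\le-\gamma(t)\beta(x)[V(x)-V(p)]+d(t),$$

where $\sum d(t)$ converges w.p.1. Using countably many compact sets, we obtain (II.3) w.p.1 on the boundedness event.

*Step 4—Proof of Theorem 2.* The set $O=\{\Psi<a\}$ is an open neighborhood of $p$. Its diameter is at most $2\sqrt{2a}$, and $\beta=1$ on it. For each integer $k$, countably many such sets of diameter at most $1/k$ cover all the local minima, by Lindelöf's theorem. Outside one null set, (II.3) holds for all these sets and all $k$.

Suppose that a local minimum $x^*$ is a cluster point, and let $O$ be one of these sets containing it. Then $\lim\Psi(x(t))=\Psi(x^*)<a$, so $x(t)$ eventually stays in $O$. Since $k$ is arbitrary, $x(t)\to x^*$. For large $t$ we then have $V(x(t))\ge V(x^*)\ge V(p)$. Hence (9) follows from (II.3). ∎

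*Step 5—Proof of Theorem 3.* Take $p=x^*$, $a=R^2/64$ and $\varepsilon_0=\sqrt{2a/C}$. Then $\beta(x(t))=1$ for $t<T$, and $\Psi(x(T))\ge\varepsilon^2/2$ if $T$ is finite. Also, $\Psi(x(0))\le\frac C2|x(0)-x^*|^2$. Summing (II.2) up to $\min(T,N)$ gives (10), with $K=4C$. ∎

## APPENDIX III
## PROOF OF THEOREM 4

Apply Theorem 1 at $x^*$, to the $h_i$ in case a) and to the $D_i$ in case b). Let $R$ be the radius of $\mathcal B$, and put $\delta=R/(3\sqrt C)$. Suppose that $\Phi(x(t-1))\le\Phi(x(0))$. By (6), the point $x=x(t-1)$ then satisfies $|x-x^*|\le R/3$.

a) Let $L>0$ bound the $G_i$ on $\mathcal B$, and put $\gamma_0=1/(CL^2)$. By (7), $|h_{i(t)}(x)|\le CL|x-x^*|$. The step therefore has length at most $|x-x^*|$, so $x(t)\in\mathcal B$. With $h=h_{i(t)}(x)$, (6) and (7) give

$$\Phi(x(t))\le\Phi(x)-\gamma h^2+\tfrac C2\gamma^2L^2h^2\le\Phi(x)-\tfrac\gamma2h^2.$$

Induction and summation prove (12).

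b) Since $x^*\in D_{i(t)}$, the step again has length at most $|x-x^*|$. By (8),

$$\Phi(x(t))\le\Phi(x)-\tfrac12|x(t)-x|^2.$$

In both cases the sequence is bounded and $\sum|x(t)-x(t-1)|^2<\infty$. Let $p$ be a cluster point. Apply Theorem 1 at $p$, to the $h_i$ that vanish at $p$ or to the sets $D_i$, and call the result $\Phi_p$.

In case a), (12) shows that, for large $t$ with $x(t-1)$ near $p$, only residuals that vanish at $p$ are used. In both cases it follows that, for large $t$ with $x(t-1)$ in a fixed neighborhood of $p$,

$$\Phi_p(x(t))\le\Phi_p(x(t-1))+C_p|x(t)-x(t-1)|^2.$$

Start at a time when both $|x(t)-p|$ and the remaining sum of squared steps are small. By induction and (6), the sequence stays close to $p$ from then on. Hence $x(t)\to p$. The assertions about the limit follow from (12) and from the closedness of the $D_i$. ∎

## REFERENCES

[1] L. Ljung, "Analysis of recursive stochastic algorithms," *IEEE Trans. Automat. Contr.*, vol. AC-22, 1977.

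[2] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. Academic Press, 1971.

[3] M. Hardt, T. Ma, and B. Recht, "Gradient descent learns linear dynamical systems," *J. Mach. Learn. Res.*, vol. 19, 2018.

[4] V. B. Tadić, "Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema," *Stochastic Process. Appl.*, vol. 125, 2015.

[5] S. Dereich and S. Kassing, "Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes," arXiv:2102.09385.

[6] B. Fehrman, B. Gess, and A. Jentzen, "Convergence rates for the stochastic gradient descent method for non-convex objective functions," *J. Mach. Learn. Res.*, vol. 21, 2020.

[7] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, "Stochastic subgradient method converges on tame functions," *Found. Comput. Math.*, vol. 20, 2020.

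[8] L. Lai and M. Song, "On the diameter of subgradient sequences in o-minimal structures," arXiv:2511.06868.

[9] E. Chzhen and S. Schechtman, "On convergence rates of subgradient descent on semialgebraic functions," arXiv:2604.17060.

[10] C. De Sa, S. Kale, J. D. Lee, A. Sekhari, and K. Sridharan, "From gradient flow on population loss to learning with stochastic gradient descent," in *Proc. NeurIPS*, 2022.

[11] C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, and Y.-A. Ma, "Aiming towards the minimizers: Fast convergence of SGD for overparametrized problems," in *Proc. NeurIPS*, 2023.

[12] T. Mostowski, "Lipschitz equisingularity," *Dissertationes Math.*, vol. 243, 1985.

[13] A. Parusiński, "Lipschitz stratification of subanalytic sets," *Ann. Sci. École Norm. Sup.*, vol. 27, pp. 661–696, 1994.

[14] G. Valette, "Poincaré duality for $L^p$ cohomology on subanalytic singular spaces," *Math. Ann.*, vol. 380, 2021.

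[15] B. Kirchheim, E. Kopecká, and S. Müller, "Do projections stay close together?" *J. Math. Anal. Appl.*, vol. 350, 2009; and "Monotone curves," *Math. Ann.*, vol. 351, 2011.

[16] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

[17] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, "Clarke subgradients of stratifiable functions," *SIAM J. Optim.*, vol. 18, 2007.

[18] J. Bolte and E. Pauwels, "Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning," *Math. Program.*, vol. 188, 2021.

[19] J. Bochnak and S. Łojasiewicz, "A converse of the Kuiper–Kuo theorem," in *Lecture Notes in Math.*, vol. 192. Springer, 1971.

[20] D. Noll and A. Rondepierre, "On local convergence of the method of alternating projections," *Found. Comput. Math.*, vol. 16, 2016.

[21] L. Ljung and T. Söderström, *Theory and Practice of Recursive Identification*. MIT Press, 1983.

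[22] J.-M. Lion and J.-P. Rolin, "Théorème de préparation pour les fonctions logarithmico-exponentielles," *Ann. Inst. Fourier*, vol. 47, 1997.

[23] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton Univ. Press, 1970.

[24] K. Kurdyka, "On a subanalytic stratification satisfying a Whitney property with exponent 1," in *Lecture Notes in Math.*, vol. 1524. Springer, 1992.

[25] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
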